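# Model Checking the Non-mixing Epistemic μ-calculus on Recursive Systems with Visible Stack Height

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bozianu, Dima and Enea proved that the non-mixing model-checking problem for the epistemic μ-calculus with synchronous perfect recall is decidable on finite systems. We prove that it is decidable on recursive (pushdown) systems, provided that the agents observe the height of the stack. The contents of the stack may be hidden. When the observations of the agents in the formula form a chain with at most $k$ members, for a fixed $k\ge1$, the problem is $(2k+1)$-EXPTIME-complete. Without the assumption on the height, it is undecidable even for one agent who sees only the clock.

## 1. INTRODUCTION

The epistemic μ-calculus combines fixpoints, next-time operators and knowledge operators. Under synchronous perfect recall its model-checking problem is undecidable, since it expresses temporal properties of common knowledge [16]. Bozianu, Dima and Enea [4] proved decidability for the *non-mixing* instances. In these instances, agents whose knowledge operators take part in the same recursion must have comparable observations. The class contains CTL with individual knowledge, and also formulas in which a fixpoint iteration passes through knowledge operators.

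The theorem of [4] concerns finite systems, as does the later complexity classification for epistemic CTL* [6]. Its proof refines the system by subset constructions until the formula can be evaluated on a finite set of states. This is impossible for recursive programs, whose unfoldings may have infinitely many bisimulation classes.

We extend the theorem to recursive systems in which the agents see when calls and returns happen. They need not see which procedure is called or which data it stores. We prove three results.

1. The whole non-mixing problem is decidable on these systems (Theorem 5). The theorem of [4] is the case without calls.
2. If the agents in the formula have at most $k$ different observation sets, linearly ordered by inclusion, the problem is $(2k+1)$-EXPTIME-complete for each fixed $k\geq1$ (Theorem 6). In particular, it is 3-EXPTIME-complete for one agent.
3. If calls and returns are not observed, the problem is undecidable for a fixed one-agent formula (Theorem 3).

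The difficulty is that a knowledge operator replaces the current history with another one. It therefore rewrites unboundedly many hidden stack cells, and inside a fixpoint it may do so infinitely often. We first replace histories with stacks of finite summaries, so that knowledge operators become moves that overwrite some tracks of the stack. We then remove the tracks one at a time. Instead of writing a hidden track, a player claims which states it would make winning, and the opponent may challenge the claim at any depth.

Section 2 collects facts on games and automata. Section 3 introduces recursive systems, proves the undecidability result, discusses related models and prepares the games we need. Section 4 proves decidability and the complexity bounds. Section 5 concludes.

## 2. PRELIMINARIES

Put $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. The class $m$-EXPTIME is deterministic time $\exp_m(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions.

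**Parity games:** Eve and Adam play on a possibly infinite graph whose positions carry finitely many priorities from $\mathbb N$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. Every position is won by one player, and each player has a positional strategy that wins from their whole winning region [12, 21].

Fix a set $X$ of positions of a game $G$, called *checkpoints*. For $U\subseteq X$, the game $G[U]$ stops as soon as the play is in $X$, and Eve then wins iff the position is in $U$. If $U$ is exactly the part of $X$ that Eve wins in $G$, then $G$ and $G[U]$ have the same winners, because winning strategies stay in the winning region. We call this operation *cutting* at $X$.

Let $\mathrm{Pre}_G(U)$ be the set of $x\in X$ from which Eve wins when the owner of $x$ first makes a move of $G$, and $G[U]$ is played afterwards.

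PROPOSITION 1. *Let $G$ and $G'$ have the same checkpoints $X$, with the same priorities, all larger than the priorities outside $X$. If $\mathrm{Pre}_G=\mathrm{Pre}_{G'}$, then each checkpoint has the same winner in both games.*

PROOF. Let $\sigma$ be a positional strategy that wins on Eve's region $W$ in $G$. For $y\in X\cap W$, let $U_y$ be the set of checkpoints that can be visited next in a play from $y$ following $\sigma$. Then $U_y\subseteq W$ and $y\in\mathrm{Pre}_G(U_y)$.

In $G'$, at each visit to such a $y$, Eve starts a strategy witnessing $y\in\mathrm{Pre}_{G'}(U_y)$. She wins every resulting play that visits $X$ finitely often. If a play visits checkpoints $y_0,y_1,\dots$ forever, then $y_{n+1}\in U_{y_n}$ for all $n$. Hence some play following $\sigma$ visits the same sequence of checkpoints. This sequence determines the winner, so Eve wins. The converse is symmetric. □

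**Two-way automata:** A two-way alternating parity automaton runs on labeled trees $\Gamma^*\to\Sigma$. For each state and label it specifies a positive Boolean combination of moves. A move changes the state and stays at the node, goes to its parent, or goes to a specified child. A tree is accepted if Eve, who resolves disjunctions, wins the resulting parity game from the root.

THEOREM 2 (Vardi [19]; see also [7]). *A two-way alternating parity automaton with $n$ states has an equivalent nondeterministic top-down parity automaton with $2^{(n+|\Gamma|)^{O(1)}}$ states and $(n+|\Gamma|)^{O(1)}$ priorities. It can be computed in time polynomial in this state bound and in the size of the given automaton.*

## 3. THE μ-CALCULUS OF KNOWLEDGE ON RECURSIVE SYSTEMS

**Syntax:** We use formulas in positive form, over atoms $p$, agents $a$ and variables $Z$:

$$\varphi::=p\mid\neg p\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid AX\varphi\mid EX\varphi\mid K_a\varphi\mid P_a\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

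A formula is *closed* if it has no free variable. We write $EF\psi$ for $\mu Z.(\psi\vee EX Z)$ and $AG\psi$ for $\nu Z.(\psi\wedge AX Z)$.

### 3.1 Semantics

A **recursive multi-agent system** $M$ has a finite set $Q$ of states, an initial state $q_0$, a labeling $\pi:Q\to2^\Pi$, and a set $\Pi_a\subseteq\Pi$ of observable atoms for each agent $a$. Some atoms may be observed by no agent. A *configuration* is a nonempty word over $Q$, regarded as a stack with its top on the right. There are three kinds of steps, given by finite sets of rules:

$$\begin{aligned}
xq&\to xr &&\text{if }(q,r)\in\delta_{\rm int},\\
xq&\to xqr &&\text{if }(q,r)\in\delta_{\rm call},\\
xqq'&\to xr &&\text{if }(q,q',r)\in\delta_{\rm ret}.
\end{aligned}$$

An ordinary pushdown system takes this form when its control state is stored in the top symbol.

A *history* is a finite sequence of configurations that starts with $q_0$ and follows these steps. Its label is the label of the top state of its last configuration. We write $h\sim_a h'$ if $h$ and $h'$ have the same length and, at every instant,

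- their top states satisfy the same atoms of $\Pi_a$, and
- their stacks have the same height.

The second condition is the assumption of **visible stack height**.

The *unfolding* of $M$ is the Kripke structure whose points are the histories. The operators $AX$ and $EX$ quantify universally and existentially over one-step extensions. The operators $K_a$ and $P_a$ do so over the $\sim_a$-class. Fixpoints are taken in the lattice of all sets of histories. With $\delta_{\rm call}=\delta_{\rm ret}=\emptyset$ we recover the finite systems of [4].

*Definition 1.* The **model-checking problem** asks, for a recursive system $M$ and a closed formula $\varphi$, whether $\varphi$ holds at the initial history.

The assumption on heights cannot be dropped.

THEOREM 3. *If the condition on heights is removed from the definition of $\sim_a$, model checking is undecidable, even for a fixed formula with one agent $a$ and with $\Pi_a=\emptyset$.*

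PROOF. A list of positive fractions $u_1/v_1,\dots,u_r/v_r$ in lowest terms sends an integer $n\geq1$ to $nu_j/v_j$, where $j$ is the first index with $v_j\mid n$. The iteration halts if there is no such index. Halting from a given $n_0$ is undecidable [10]. Multiplying every $u_j$ by a prime larger than all the $v_j$ does not change which fractions are used. So assume $u_j>v_j$.

In its first step the system chooses one of the following branches. Every state records whether it is at the bottom of the stack.

- One branch reaches a state labeled $\mathit{init}$ exactly at time $n_0$.
- One branch counts time modulo $v_1\cdots v_r$. It shows $\mathit{halt}$ at the times to which no fraction applies.
- Branch $j$ counts time in the same way. Its step to time $t$ is a call if $v_j\mid t$, and is internal otherwise. It shows $\mathit{go}$ at the times for which $j$ is the first applicable index.

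At a $\mathit{go}$ state, branch $j$ may stop counting and unwind the stack, spending $u_j-v_j$ steps on each pending call. The states entered while unwinding are labeled $\mathit{unw}$. The last one is also labeled $\mathit{done}$ and has no successor. An unwinding started at time $n$ ends at time $n+(n/v_j)(u_j-v_j)=nu_j/v_j$.

The agent confuses all histories of equal length. Consider

$$H=\mu Z.\,P_a\Big(\mathit{halt}\vee\big(\mathit{go}\wedge EX\,\mu Y.(\mathit{unw}\wedge((\mathit{done}\wedge Z)\vee EX\,Y))\big)\Big).$$

Its $i$-th approximant holds at time $n\geq1$ iff the iteration from $n$ halts in fewer than $i$ steps. The union of these approximants is a fixpoint. Hence $EF(\mathit{init}\wedge H)$ holds initially iff the iteration from $n_0$ halts. □

From now on the stack height is visible.

### 3.2 Comparison with other frameworks for recursive systems

Pushdown module checking with imperfect information is decidable when the whole stack is visible, and undecidable in general [2]. For CTL it remains undecidable when the height is visible [5]. Hierarchical strategy logic is decidable on collapsible pushdown arenas with a fully visible stack [15]. Our logic does not quantify over strategies, and our agents may be uncertain about every stack cell.

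Chen, Song and Wu [9] consider epistemic logics, including a fixpoint logic, on pushdown game structures. Their indistinguishability relations compare configurations, whereas ours compare entire histories.

The closest use of visible height is in the stack-aware hyperproperties of Bajwa, Zhang, Chadha and Viswanathan [3]. Their decidable logic compares executions that have the same pattern of calls and returns. It has no fixpoints through its path quantifiers, so the nesting of these quantifiers is bounded by the formula.

### 3.3 Revisiting pushdown games

The following games add to pushdown games a move in the spirit of jumping tree automata (see [11]).

*Definition 2.* A **track game** of depth $k$ has a finite alphabet $\Gamma=\Gamma_0\times\dots\times\Gamma_k$ and a finite set $S$ of states, each with an owner and a priority. Its positions are the pairs $(s,x)\in S\times\Gamma^*$. The top of the empty stack is $\bot$. States are of two sorts.

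- An *ordinary* state has a set of instructions for each top symbol. An instruction names a new state and either keeps the stack, pushes a letter, or pops. There is no pop on $\bot$.
- A *jump* state $j$ has a level $\mathrm{lev}(j)\in\{1,\dots,k\}$ and a target $j^+\in S$. From $(j,x)$ its owner moves to any $(j^+,x')$ such that $|x'|=|x|$ and $x'$ agrees with $x$ on tracks $\mathrm{lev}(j),\dots,k$.

The *size* of the game is $N=|S|+|\Gamma|$. A **solution** is a deterministic finite automaton that reads $x$ from the bottom and outputs the set of states $s$ for which Eve wins from $(s,x)$.

Let $J$ be the set of jump states. Put $\Delta=\Gamma_1\times\dots\times\Gamma_k$, a singleton if $k=0$. Write stacks as pairs $(w,v)$ of equally long words $w\in\Gamma_0^*$ and $v\in\Delta^*$. For $j\in J$, the successors of $(j,(w,v))$ do not depend on $w$. We identify all these positions with $(j,v)$, and take $X=J\times\Delta^*$ as the checkpoints.

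Fix an arbitrary $U\subseteq X$. Let $W_U(w,v)$ be the set of states from which Eve wins $G[U]$ with stack $(w,v)$.

Now let $x$ be a stack with $\Delta$-part $v$ and with $\beta$ on top of track 0, where $\beta=\bot$ if $x$ is empty. For $R\subseteq S$, play $G[U]$ from $(s,x)$ with one overriding rule: if the stack becomes shorter than $x$, the play stops and Eve wins iff the state is in $R$. Let $\Phi_U(v,\beta,R)$ be the set of states $s$ from which Eve wins. The part of track 0 below $\beta$ is never read, so this set does not depend on it. The set is monotone in $R$.

Finally, let $\tau_U(v,\beta)$ be the tree whose node $y\in\Gamma^*$ has the label

$$\big(\mathrm{top}(xy),\ \iota,\ \{j:(j,vy_\Delta)\in U\}\big).$$

Here $y_\Delta$ is the $\Delta$-part of $y$, and $\iota$ is 1 at the root and 0 elsewhere.

PROPOSITION 4.

1. *We have $W_U(\varepsilon,\varepsilon)=\Phi_U(\varepsilon,\bot,\emptyset)$ and, for $(\beta,\eta)\in\Gamma_0\times\Delta$,*
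$$W_U(w\beta,v\eta)=\Phi_U(v\eta,\beta,W_U(w,v)).\tag{1}$$
2. *In time $2^{N^{O(1)}}$ one can compute nondeterministic parity tree automata $\mathcal B_{s,R}$, independent of $U$ and with $N^{O(1)}$ priorities, such that $\mathcal B_{s,R}$ accepts $\tau_U(v,\beta)$ iff $s\in\Phi_U(v,\beta,R)$. Their languages are closed under enlarging the third components of labels.*

PROOF. The identity for the empty stack holds by definition. No jump is executed in $G[U]$. So when a play from $(w\beta,v\eta)$ first has a shorter stack, that stack is $(w,v)$. Cutting at the positions with this stack gives (1).

For the second point, take the two-way automaton with the states and priorities of $G$ and initial state $s$. At a node labeled $(\gamma,\iota,L)$, a jump state $j$ accepts if $j\in L$ and rejects otherwise. An ordinary state takes the disjunction or the conjunction of its instructions for $\gamma$, according to its owner. If $\iota=1$, a pop into state $s'$ is replaced with the truth value of $s'\in R$.

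On $\tau_U(v,\beta)$, its acceptance game is the game defining $\Phi_U$. Enlarging the sets $L$ only helps Eve. Now apply Theorem 2. □

For $k=0$ there are no checkpoints. The tree $\tau_U(v,\beta)$ then depends only on $\beta$ and has at most $|\Gamma|+1$ distinct subtrees. Its acceptance by $\mathcal B_{s,R}$ is a finite parity game of exponential size with polynomially many priorities. So $\Phi_U$ is computable in time $2^{N^{O(1)}}$, and (1) is the transition function of a solution with state set $2^S$. This is the known solution of pushdown games [20, 14, 17].

## 4. A DECIDABLE MODEL-CHECKING PROBLEM FOR RECURSIVE SYSTEMS

*Definition 3.* Following [4], an occurrence of $K_a$ or $P_a$ is *non-closed at* a node of the syntax tree if it lies at or below that node and every subformula on the path between them, ends included, has a free variable. An instance $(M,\varphi)$ is **non-mixing** if $\Pi_a$ and $\Pi_b$ are comparable by inclusion whenever operators of $a$ and $b$ are non-closed at the same node.

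An instance is **$k$-hierarchical** if the sets $\Pi_a$ of the agents occurring in $\varphi$ form a chain with at most $k$ members.

THEOREM 5. *The non-mixing model-checking problem is decidable for recursive multi-agent systems with visible stack height.*

THEOREM 6. *For each fixed $k\ge1$, model checking $k$-hierarchical instances over recursive systems with visible stack height is $(2k+1)$-EXPTIME-complete. Hardness holds for a fixed formula in which epistemic operators are applied only to closed formulas.*

One might try to guess a hidden stack cell only when it is uncovered. The next example shows that this is unsound.

EXAMPLE 7. A system moves from $q_0$ to $s_b$, where $b\in\{0,1\}$. It then calls $c$ and returns to $r_b$. Only $r_1$ satisfies $p$, and $\Pi_a=\{p\}$. At the two histories ending in $s_0c$ and $s_1c$, the formula $P_a(EX\,p\wedge EX\,\neg p)$ is false. Delayed guessing makes it true, because Eve can then choose $b$ after Adam has chosen a conjunct.

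### 4.1 From histories to stacks of summaries

Fix observation sets $\Pi_1\supseteq\dots\supseteq\Pi_k$. We combine the summaries used to determinize visibly pushdown automata [1] with iterated subset constructions, as in [16, 4].

Encode a history as a word over $\{\mathrm{int},\mathrm{call},\mathrm{ret}\}\times Q$. The word starts with $(\mathrm{call},q_0)$ and then lists the kind and the new top state of each step. For a nonempty word $f$, let $\mathrm{ent}f$ and $\mathrm{cur}f$ be the states in its first and last letters. We say that $f$ *links to* $g$ if $(\mathrm{cur}f,\mathrm{ent}\,g)\in\delta_{\rm call}$. **Frames** are defined inductively:

- $(\mathrm{call},r)$ is a frame for every $r\in Q$.
- If $f$ is a frame and $(\mathrm{cur}f,r)\in\delta_{\rm int}$, then $f(\mathrm{int},r)$ is a frame.
- If a frame $f$ links to a frame $g$ and $(\mathrm{cur}f,\mathrm{cur}\,g,r)\in\delta_{\rm ret}$, then $fg(\mathrm{ret},r)$ is a frame.

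The histories are exactly the products $f_1\cdots f_m$ of frames such that $\mathrm{ent}f_1=q_0$ and each $f_j$ links to $f_{j+1}$. Indeed, a step extends the last frame, starts a new one, or merges the last two. Conversely, by induction on its construction, a frame $f$ describes a computation from $x\,\mathrm{ent}f$ to $x\,\mathrm{cur}f$ for every $x\in Q^*$.

The factorization of a history is found by cutting before its unmatched calls. In $fg(\mathrm{ret},r)$, the factor $g$ starts at the call matching the last return. Thus both decompositions are unique and depend only on the kinds of the letters.

For $i\geq1$, write $r\approx_i r'$ if the two states agree on $\Pi_i$. Write $f\sim_i g$ if the two words have the same sequence of kinds and their corresponding states are $\approx_i$-related. Let $\approx_0$ and $\sim_0$ be equality. Then ${\sim_0}\subseteq{\sim_1}\subseteq\dots\subseteq{\sim_k}$. On histories, $\sim_i$ is the relation of an agent observing $\Pi_i$.

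Put $\Gamma_0=Q^2$, $\Gamma_i=2^{\Gamma_{i-1}}$ and $\Gamma=\Gamma_0\times\dots\times\Gamma_k$. For a frame $f$, define

$$T_0(f)=(\mathrm{ent}f,\mathrm{cur}f),\qquad T_i(f)=\{T_{i-1}(g): g\text{ a frame},\ g\sim_i f\}.$$

Its **summary** is $\theta(f)=(T_0(f),\dots,T_k(f))\in\Gamma$. For a history $h=f_1\cdots f_m$, put $\theta(h)=\theta(f_1)\cdots\theta(f_m)$.

PROPOSITION 8. *One can compute a recursive system $\widehat M$ with state set $\Gamma$ whose unfolding is isomorphic to that of $M$, such that the history corresponding to $h$ ends in the configuration $\theta(h)$. For fixed $k$ this takes time $\exp_k(|M|^{O(1)})$.*

PROOF. We define partial functions that update summaries. Put $\mathrm{Ret}_0((e,q),(e',q'),r)=(e,r)$ if $(q,e')\in\delta_{\rm call}$ and $(q,q',r)\in\delta_{\rm ret}$, and leave it undefined otherwise. For $i\ge1$, let $\mathrm{Ret}_i(A,B,r)$ be the set of all defined values

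$$\mathrm{Ret}_{i-1}(\alpha,\beta,r')\qquad(\alpha\in A,\ \beta\in B,\ r'\approx_i r).$$

Leave it undefined if this set is empty.

For frames $f,g$ and a state $r$, let $C_i(f,g,r)$ be the set of frames that are $\sim_i$-related to the word $fg(\mathrm{ret},r)$. This word need not itself be a frame. We claim that $\mathrm{Ret}_i(T_i(f),T_i(g),r)$ is defined iff $C_i(f,g,r)\neq\emptyset$, and that it then equals $T_i(u)$ for every $u\in C_i(f,g,r)$.

For $i=0$ this is the definition. For $i\geq1$, uniqueness of decomposition and ${\sim_{i-1}}\subseteq{\sim_i}$ give

$$C_i(f,g,r)=\bigcup C_{i-1}(f',g',r'),$$

where the union ranges over frames $f'\sim_i f$ and $g'\sim_i g$ and states $r'\approx_i r$. By induction, the values collected by $\mathrm{Ret}_i$ are exactly the $T_{i-1}(u)$ with $u\in C_i(f,g,r)$. If this set of frames is nonempty, it is a whole $\sim_i$-class. The claim follows.

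Similarly, put $\mathrm{Call}_0(r)=(r,r)$, and put $\mathrm{Int}_0((e,q),r)=(e,r)$ when $(q,r)\in\delta_{\rm int}$. Lift them in the same way. The same induction, with fewer arguments, shows that they compute the summaries of the frames $(\mathrm{call},r)$ and $f(\mathrm{int},r)$.

Let Call, Int and Ret act on $\Gamma$ track by track. Write $\mathrm{cur}\,\gamma=q$ if track 0 of $\gamma$ is $(e,q)$. The system $\widehat M$ starts in $\mathrm{Call}(q_0)$ and labels $\gamma$ with $\pi(\mathrm{cur}\,\gamma)$. Its rules are:

- internal rules $(\gamma,\mathrm{Int}(\gamma,r))$, whenever defined;
- return rules $(\gamma,\gamma',\mathrm{Ret}(\gamma,\gamma',r))$, whenever defined;
- call rules $(\gamma,\mathrm{Call}(r))$, for $(\mathrm{cur}\,\gamma,r)\in\delta_{\rm call}$.

The steps from $\theta(h)$ correspond bijectively to the one-step extensions $h'$ of $h$, and they lead to $\theta(h')$. Kinds and labels are preserved, and hence so are the relations of all agents. □

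Call a letter $(\gamma_0,\dots,\gamma_k)$ *coherent* if $\gamma_0\in\gamma_1\in\dots\in\gamma_k$. Call a word of $\Gamma^+$ **valid** if its letters are coherent and its track 0, say $(e_1,q_1)\cdots(e_m,q_m)$, satisfies $e_1=q_0$ and $(q_j,e_{j+1})\in\delta_{\rm call}$ for $j<m$.

PROPOSITION 9. *For a history $h$ and $1\le i\le k$, the set $\{\theta(h'):h'\sim_i h\}$ consists exactly of the valid words of length $|\theta(h)|$ that agree with $\theta(h)$ on tracks $i,\dots,k$.*

PROOF. First consider a single frame $f$. If $g\sim_i f$, then $\theta(g)$ is coherent and $T_j(g)=T_j(f)$ for $j\ge i$.

Conversely, let $\gamma$ be coherent and agree with $\theta(f)$ on tracks $i,\dots,k$. Put $g_i=f$. For $j=i,\dots,1$, use $\gamma_{j-1}\in\gamma_j=T_j(g_j)$ to choose a frame $g_{j-1}\sim_j g_j$ with $T_{j-1}(g_{j-1})=\gamma_{j-1}$. The relations are nested, so $g_0\sim_j g_j$ for all $j\le i$. Hence $g_0\sim_i f$ and $\theta(g_0)=\gamma$.

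Now let $h=f_1\cdots f_m$. The histories related to $h$ are obtained by replacing each $f_j$ with a $\sim_i$-related frame, subject only to the initial-state and linking conditions. These are the conditions on track 0 in the definition of validity. □

### 4.2 Removing a hidden track

PROPOSITION 10. *A solution of any track game can be computed. For fixed depth $k$ and size $N$, the time is $\exp_{k+1}(N^{O(1)})$.*

PROOF. Depth 0 was treated in Section 3.3. Let $G$ have depth $k\ge1$. In time $2^{N^{O(1)}}$ we construct a game $G'$ of depth $k-1$ over $\Delta$, and we recover a solution of $G$ from one of $G'$. Claims and challenges follow an idea of Walukiewicz [20]. Keeping a hidden direction in the control state follows Kupferman and Vardi [13].

*Step 1: priorities.* Extend the states of $G$ to record the largest priority seen since the last jump, the current state included. Ordinary states keep their priorities. A jump state with recorded value $p$ gets priority $p+d$, where $d$ is even and larger than all the old priorities.

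Plays with finitely many jumps keep their winner. In the other plays, the largest recurring priority increases by $d$, so the winner is again unchanged. The size grows polynomially. We may thus assume that jump states have larger priorities than ordinary states.

*Step 2: tests.* For each automaton $\mathcal B_{s,R}$ of Proposition 4, the game $G'$ has states $(b,\beta,\iota)$. Here $b$ is a state of the automaton, $\beta\in\Gamma_0\cup\{\bot\}$ and $\iota\in\{0,1\}$. The priority is that of $b$. With stack $v$, one round is played as follows.

- Eve picks a set $L\subseteq J$ and a transition from $b$ on the label $(\gamma,\iota,L)$. Here $\gamma=(\beta,\mathrm{top}(v))$, or $\gamma=\bot$ if $v$ is empty.
- Adam either picks $j\in L$ and moves to the checkpoint $(j,v)$, or picks a direction $(\beta',\eta)\in\Gamma$. In the second case he pushes $\eta$ and moves to $(b',\beta',0)$, where $b'$ is the state that the transition sends in this direction.

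Let $\mathrm{Test}(s,\beta,R)$ be the state $(b,\beta,1)$ with $b$ initial in $\mathcal B_{s,R}$. For every $U\subseteq X$, and with $\beta=\bot$ exactly when $v$ is empty,

$$\text{Eve wins }G'[U]\text{ from }(\mathrm{Test}(s,\beta,R),v)\iff s\in\Phi_U(v,\beta,R).\tag{2}$$

Indeed, a strategy for Eve assigns a set $L$ and a transition to every sequence of directions. So it describes a tree, differing from $\tau_U(v,\beta)$ only in the third components, together with a run on this tree. The strategy wins iff the run is accepting and every chosen $L$ is included in the corresponding set of $\tau_U(v,\beta)$. Proposition 4(2) now gives (2).

*Step 3: quantifying over track 0.* For $R\subseteq S$, add states $\mathrm{Some}(R)$ and $\mathrm{All}(R)$. On a nonempty stack they behave as follows.

- At $\mathrm{Some}(R)$, Eve picks $\beta\in\Gamma_0$ and $R'\subseteq S$. Adam either picks $s\in R$ and moves to $\mathrm{Test}(s,\beta,R')$, or pops and moves to $\mathrm{Some}(R')$.
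- At $\mathrm{All}(R)$, Adam picks $\beta\in\Gamma_0$ and $R'\subseteq S$. Eve either picks $s\in R$ and moves to $\mathrm{Test}(s,\beta,S\setminus R')$, or pops and moves to $\mathrm{All}(R')$.

On the empty stack, a state $s\in R$ is picked, by Adam at $\mathrm{Some}(R)$ and by Eve at $\mathrm{All}(R)$. The play then moves to $\mathrm{Test}(s,\bot,\emptyset)$. These states, and all intermediate states that record choices, have priority 0.

We claim that, in $G'[U]$,

$$\begin{aligned}
\text{Eve wins from }(\mathrm{Some}(R),v)&\iff \exists w\in\Gamma_0^{|v|}:\ R\subseteq W_U(w,v),\\
\text{Adam wins from }(\mathrm{All}(R),v)&\iff \exists w\in\Gamma_0^{|v|}:\ R\cap W_U(w,v)=\emptyset .
\end{aligned}\tag{3}$$

For empty $v$ this follows from (2). By (2) and induction on the stack, Eve wins from $(\mathrm{Some}(R),v\eta)$ iff there are $\beta,R',w$ with

$$R\subseteq\Phi_U(v\eta,\beta,R')\quad\text{and}\quad R'\subseteq W_U(w,v).$$

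By monotonicity we may take $R'=W_U(w,v)$. By (1), the condition becomes $R\subseteq W_U(w\beta,v\eta)$.

Likewise, Adam wins from $(\mathrm{All}(R),v\eta)$ iff there are $\beta,R',w$ with

$$R\cap\Phi_U(v\eta,\beta,S\setminus R')=\emptyset\quad\text{and}\quad W_U(w,v)\subseteq S\setminus R'.$$

Here we may take $S\setminus R'=W_U(w,v)$ and apply (1) again. This proves (3).

*Step 4: jumps.* Each $j\in J$ is a state of $G'$ with the same owner. It leads to $\mathrm{Some}(\{j^+\})$ if Eve owns it, and to $\mathrm{All}(\{j^+\})$ otherwise. If $\mathrm{lev}(j)=1$, this is an ordinary move that keeps the stack. Otherwise it is a jump that overwrites the old tracks $1,\dots,\mathrm{lev}(j)-1$. After renumbering the tracks, $G'$ has depth $k-1$.

Give $j$ the same priority in both games. Add a common even number to the priorities on $J$, so that they exceed all other priorities in $G'$ too.

A jump of $G$ is a choice of the new $\Delta$-part and of the new track 0, both made by the same player. In $G'$ that player makes the first choice, and (3) accounts for the second. Hence $\mathrm{Pre}_G(U)=\mathrm{Pre}_{G'}(U)$ for every $U$. By Proposition 1, Eve wins the same set $U^*$ of checkpoints in both games.

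*Step 5: recovering a solution.* By cutting, $G[U^*]$ has the same winners as $G$, and $G'[U^*]$ has the same winners as $G'$. By (2), the output on $v$ of a solution of $G'$ determines all the sets $\Phi_{U^*}(v,\beta,R)$. A solution of $G$ therefore runs that automaton on $v$ and also stores $W_{U^*}(w,v)$, which it updates by (1).

The game $G'$ has size $2^{N^{O(1)}}$, and Step 5 multiplies the number of states of the solution by $2^{|S|}$. The time bound follows by induction on $k$. □

### 4.3 The algorithm

The algorithm treats hierarchical formulas through a track game. It treats a non-mixing formula from the inside out, turning closed subformulas into atoms, much as [4] uses closed subformulas to separate incomparable agents.

PROPOSITION 11. *For a $k$-hierarchical instance $(M,\varphi)$, one can compute a deterministic finite automaton that, for every history $h$, accepts $\theta(h)$ iff $\varphi$ holds at $h$. For fixed $k$ the time is $\exp_{2k+1}((|M|+|\varphi|)^{O(1)})$.*

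PROOF. Form a Kripke structure on the words $\theta(h)$. Its temporal steps are those of $\widehat M$. Its $i$-th epistemic relation leads to the valid words of the same length that agree with the current one on tracks $i,\dots,k$. By Propositions 8 and 9, $\theta$ is a functional bisimulation onto this structure. So it preserves the truth of $\varphi$.

Truth in this structure is decided by the usual evaluation parity game [12]. Its positions pair a subformula with a point. Eve moves at $\vee$, $EX$ and $P_a$, and Adam moves at their duals. We implement it as a track game.

- At a temporal operator, the owner executes a rule of $\widehat M$ by at most two pops and one push. An owner who starts an inapplicable rule is stuck.
- At an epistemic operator with $\Pi_a=\Pi_i$, the owner makes a jump of level $i$. The opponent then continues with the subformula or challenges the jump. A challenge pops the whole stack while checking validity. The challenger wins iff the word is invalid.

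Auxiliary states have priority 0, and no play stays among them forever. Starting an inapplicable rule, jumping to an invalid word and challenging a valid word are losing moves. Deleting them changes no winner. From the positions with stack $\theta(h)$, what remains is the evaluation game with some moves subdivided.

The track game has depth $k$ and size $|\varphi|\cdot|\Gamma|^{O(1)}$, where $|\Gamma|\le\exp_k(|M|^{O(1)})$. Apply Proposition 10. □

Running this automaton on $\mathrm{Call}(q_0)$ gives the upper bound of Theorem 6.

PROOF OF THEOREM 5. We use induction on the size of $\varphi$. Literals are checked directly. Otherwise choose a minimal closed subformula $\psi$ that is not a literal.

If $\psi$ is not a fixpoint formula, its immediate subformulas are closed and hence literals. So it mentions at most one agent. If $\psi$ is $\mu Z.\psi'$ or $\nu Z.\psi'$, every non-literal subformula of $\psi'$ has a free variable. All epistemic operators of $\psi'$ are then non-closed at its root, so their observation sets form a chain. In both cases Proposition 11 applies to $\psi$. Let $\mathcal A$ be the resulting automaton, with initial state $d_0$ and transitions written $d\cdot\gamma$.

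Build a recursive system $M'$ with states $(d,\gamma)$ and initial state $(d_0,\mathrm{Call}(q_0))$. The second components follow $\widehat M$. The first components are updated as follows:

- an internal step keeps $d$;
- a call from $(d,\gamma)$ gives the new top state the component $d\cdot\gamma$;
- a return keeps the component of the lower of the two states.

Thus each stack cell stores the state of $\mathcal A$ on the part of the stack below it. Keep the old labels, and add a fresh unobserved atom $p_\psi$ to $(d,\gamma)$ iff $d\cdot\gamma$ is accepting.

Apart from the new atom, the unfolding of $M'$ is isomorphic to that of $M$. This includes the relations of agents that do not occur in $\psi$. The atom $p_\psi$ holds exactly where $\psi$ does. Replacing $\psi$ with $p_\psi$ gives a smaller equivalent instance. It is still non-mixing, since the free variables of the remaining subformulas are unchanged. □

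### 4.4 The lower bound

A *word game* is a finite graph with an initial vertex that has no incoming edge. Every other vertex carries a letter. Final vertices have no successors. The remaining vertices have successors and belong to Eve or Adam. A path from the initial vertex to a final vertex spells a word.

The next proposition combines the tableau game of [8] with Stockmeyer's nested counters [18].

PROPOSITION 12. *Fix an odd $\ell$ and a language $\mathcal L$ in $\ell$-EXPTIME. From an input $z$ one can compute, in polynomial time, a word game and a deterministic finite automaton $\mathcal D$ with the following property. We have $z\in\mathcal L$ iff Eve can force the play to end with a word $u$ such that*

$$\forall m_1\,\exists m_2\cdots\forall m_\ell\in\{0,1,2\}^{|u|}:\quad \mathcal D\text{ accepts }(u,m_1,\dots,m_\ell)\text{ read from right to left.}\tag{4}$$

PROOF. Build $z$ into a deterministic one-tape machine for $\mathcal L$, which now starts on a blank tape. Put $N_i=\exp_i(n)$ and $N=N_\ell$. For a suitable $n\geq2$ polynomial in $|z|$, its computation is a tableau $T(t,p)$, with $0\le t,p<N$, over an alphabet of polynomial size. We may assume that:

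- $T(t+1,p)=\mathrm{next}(T(t,p-1),T(t,p),T(t,p+1))$, with positions taken modulo $N$;
- $T(0,0)=c_{\rm start}$, and all other cells of row 0 are blank;
- $z\in\mathcal L$ iff $T(N-1,0)=c_{\rm acc}$.

*Blocks.* A 0-block is one of the letters $[0],\dots,[n-1]$, with the indicated value. For $1\le i\le\ell$, an $i$-block is a word

$$X_0d_0X_1d_1\cdots X_rd_r\#_i .$$

Each $X_j$ is an $(i-1)$-block. Each *digit* $d_j=(d_j^0,d_j^1)$ is a pair of bits tagged with the level $i$. We call $(X_j,d_j)$ an *entry*. The value of the block is $\sum_jd_j^02^j$. The block is *zero* if all $d_j^0$ are 0, and *full* if all are 1. We require:

- $\sum_jd_j^12^j\equiv1+\sum_jd_j^02^j\pmod{2^{r+1}}$;
- if $i=1$, the $X_j$ are $[0],\dots,[n-1]$ in this order;
- if $i\ge2$, then $X_0$ is zero and $X_r$ is the only full block among the $X_j$.

Every 0-block is *correct*. A higher block is correct if each $X_j$ is correct and has value $j$. By induction, a correct $i$-block with $i\geq1$ has $N_{i-1}$ entries, and there is exactly one for each value below $N_i$.

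For 0-blocks, let $E^0(X,Y)$ mean $X=Y$. For $i$-blocks with $i\ge1$, and $e\in\{0,1\}$, let $E^e(X,Y)$ mean:

> there are no entries $(X',d)$ of $X$ and $(Y',\tilde d)$ of $Y$ with $d^e\ne\tilde d^{\,0}$ and $E^0(X',Y')$.

By induction, for correct $i$-blocks, $E^e(X,Y)$ holds iff $\mathrm{val}\,Y\equiv\mathrm{val}\,X+e\pmod{N_i}$.

*The game.* The vertices store a tableau symbol $c$, initially $c_{\rm acc}$. In each round Eve writes a nonempty word over the block alphabet. She then has two options.

- She writes $c$ and stops.
- With her last letter, she announces a triple satisfying $\mathrm{next}(c_{-1},c_0,c_1)=c$. Adam writes a letter $\sigma\in\{-1,0,1\}$, and the stored symbol becomes $c_\sigma$.

The final word is *well-shaped* if it has the form

$$A_0B_0\,\sigma_1A_1B_1\cdots\sigma_tA_tB_t\,c$$

with $\ell$-blocks $A_j,B_j$ such that $A_0$ is full, $B_0$ is zero, and $A_t$ is the only zero block among the $A_j$. Moreover, $c$ must be $c_{\rm start}$ if $B_t$ is zero, and blank otherwise. The *obligations* of such a word are the following triples:

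- $(X_j,X_{j+1},1)$, for consecutive sub-blocks of level at least 1 within any block;
- $(A_j,A_{j-1},1)$;
- $(B_{j-1},B_j,\sigma_j)$ if $\sigma_j\ge0$, and $(B_j,B_{j-1},1)$ otherwise.

The word is *good* if it is well-shaped and $E^e(X,Y)$ holds for every obligation $(X,Y,e)$.

In a good word all blocks are correct, by induction on their level. Consequently $t=N-1$, the block $A_j$ has value $N-1-j$, and $B_j$ has value $p_j=(\sigma_1+\dots+\sigma_j)\bmod N$.

If $z\in\mathcal L$, Eve obtains a good word by writing correct blocks and true triples. Otherwise, Adam can maintain $c\ne T(N-1-j,p_j)$ after his $j$-th move, for all $j\le N-1$, because a triple that yields a false symbol contains a false symbol. No good word can then result.

*Checking goodness.* Given $u$, Adam and Eve alternately write $m_1,\dots,m_\ell$, with Adam first. A marking with exactly one 1 and one 2 points to an ordered pair of positions.

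The marking $m_1$ is legal if, for some obligation $(X,Y,e)$, it points to the digits $d,\tilde d$ of an entry of $X$ and an entry of $Y$, with $d^e\ne\tilde d^{\,0}$. It *selects* the sub-blocks of these two entries. If $m_i$ selects blocks $X,Y$ of positive level, legality and selection for $m_{i+1}$ are defined in the same way from $(X,Y,0)$.

If $u$ is not well-shaped, Adam wins. Otherwise the markings are examined in order until one is illegal or selects 0-blocks. The author of an illegal marking loses. The author of a marking that selects two 0-blocks wins iff they are equal. Levels decrease, so a verdict is reached by $m_\ell$ at the latest.

By induction on the level, the author of a legal marking that selects $X,Y$ can force a win iff $E^0(X,Y)$ holds. Hence Eve wins the marking game iff $u$ is good.

It remains to compute the verdict with a small automaton. Merge the letters $[0],\dots,[n-1]$ into one letter, and merge the tableau symbols into three classes: start, blank and other. With two exceptions, the conditions for the verdict become fixed monadic second-order properties of words over a fixed alphabet. They have fixed deterministic automata in either reading direction.

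The exceptions are the order of the letters in 1-blocks and, for each marking, the equality of the two selected letters. Each takes $O(n)$ states. Since $\ell$ is fixed, the product automaton $\mathcal D$ has polynomial size. □

PROOF OF THEOREM 6. Only hardness remains. Apply Proposition 12 with $\ell=2k+1$. We build a recursive system with agents $a_1,\dots,a_k$, numbered here from the least informed to the most informed. It works in two phases.

*Writing.* The initial state is the initial vertex of the word game. Each move of the game is a call. It pushes the new vertex together with arbitrary letters of $m_1,\dots,m_k$. Agent $a_i$ sees the vertex and the letters of $m_1,\dots,m_{i-1}$. The atoms $\mathit{eve}$, $\mathit{adam}$ and $\mathit{stop}$ mark the states of this phase whose vertex is Eve's, Adam's or final.

*Reading.* From a final vertex the system only performs returns. Each return removes one pushed tuple, chooses arbitrary letters of $m_{k+1},\dots,m_{2k+1}$, and advances $\mathcal D$ on the combined letter. The new top state stores:

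- the tuple just removed;
- the newly chosen letters;
- the new state of $\mathcal D$;
- the state uncovered by the return, which supplies the tuple for the next return.

Agent $a_i$ sees the whole removed tuple and the letters of $m_{k+1},\dots,m_{k+i}$. When the bottom is reached, the system halts in a state labeled $\mathit{end}$. This state is also labeled $\mathit{acc}$ if $\mathcal D$ accepts.

We use different observable atoms in the two phases, and the five named atoms are unobserved. The system has polynomial size, and $\Pi_{a_1}\subseteq\dots\subseteq\Pi_{a_k}$. Define operators $O_1,\dots,O_\ell$ as follows, for $1\le i\le k$.

| Index $j$ | $O_j\psi$ for odd $j$ | $O_j\psi$ for even $j$ |
|---|---|---|
| $i$ or $k+1+i$ | $K_{a_i}\psi$ | $P_{a_i}\psi$ |
| $k+1$ | $AG(\neg\mathit{end}\vee\psi)$ | $EF(\mathit{end}\wedge\psi)$ |

At a $\mathit{stop}$ history, the class of $a_i$ fixes the path of the word game and $m_1,\dots,m_{i-1}$. It leaves $m_i,\dots,m_k$ arbitrary. The operator $O_{k+1}$ keeps the path and $m_1,\dots,m_k$, and ranges over all values of the remaining markings. At an $\mathit{end}$ history, the first $k$ markings have been disclosed. There the class of $a_i$ fixes the path and $m_1,\dots,m_{k+i}$, and leaves the rest arbitrary.

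Thus $O_j$ preserves $u,m_1,\dots,m_{j-1}$ and ranges over all values of $m_j$. By downward induction on $j$, the formula $O_j\cdots O_\ell\,\mathit{acc}$ depends only on the preserved data, and it expresses the part of (4) that begins with the $j$-th quantifier.

In particular, $O_1\cdots O_\ell\,\mathit{acc}$ holds at a $\mathit{stop}$ history iff its word satisfies (4), whichever markings were pushed. The choices of markings during the writing phase therefore do not affect the formula

$$\varphi_k=\mu Z.\big((\mathit{stop}\wedge O_1\cdots O_\ell\,\mathit{acc})\vee(\mathit{eve}\wedge EX\,Z)\vee(\mathit{adam}\wedge AX\,Z)\big).$$

It holds initially iff Eve can force a word satisfying (4), that is, iff $z\in\mathcal L$. The formula depends only on $k$, and its epistemic operators are applied to closed formulas. □

## 5. CONCLUSIONS AND COMMENTS

The non-mixing condition of [4] guarantees decidability on recursive systems whose calls and returns are observed, even when the stored data are hidden. With $k$ nested observation sets, the algorithm spends $k$ exponentials on summaries, $k$ on removing tracks, and one on the remaining pushdown game. The lower bound matches this count by using each agent twice: once to quantify over data on the stack, and once to quantify over the past after the stack has been read.

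Our extension concerns the class of systems. The admissible formulas are those of [4], and we determine the exact complexity only for hierarchical instances. The proofs rely on a synchronous semantics and on a single stack. We leave open the corresponding questions for asynchronous observers and for several stacks with boundedly many context switches.
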